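\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\RE}{\overline{\R}}
\newcommand{\TT}{\mathbb{T}_{\mu_0}}
\newcommand{\ND}{\mathcal{N}_{\mu_0}}
\newcommand{\TS}{\mathcal{T}_{\mu_0}}
\newcommand{\IS}{\mathcal{I}_{\mu_0}}
\newcommand{\BM}{\mathcal{M}}
\newcommand{\SM}{\mathcal{SM}}

\begin{document}

\title[Inverting the SCDT]{A Short Proof of the Inversion Theorem for the Signed Cumulative Distribution Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the theorem of Aldroubi, D\'iaz Mart\'in, Medri, Rohde and Thareja that the Signed Cumulative Distribution Transform is a bijection, with an explicit inverse, from the finite signed measures on $\RE$ onto its transform space. The proof rests on the fact that two initial intervals have equal mass exactly when they coincide almost everywhere. Injectivity, surjectivity and the inverse formula then follow from one chain of equivalences. No assumption on moments, supports or densities is made.
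\end{abstract}

\maketitle

\section{Introduction}

Transport transforms describe a signal by the displacement that carries a fixed reference onto it. They are useful in estimation and classification because a deformation of the signal's domain acts directly on the values of the transform. The basic one-dimensional example is the Cumulative Distribution Transform (CDT) of \cite{park}. Given a positive reference probability density $s_0$, it represents a positive probability density $s$ by the increasing function $\widehat s$ for which
\[
\int_{-\infty}^{x}s_0(u)\,du=\int_{-\infty}^{\widehat s(x)}s(u)\,du .
\]

Aldroubi, D\'iaz Mart\'in, Medri, Rohde and Thareja \cite{scdt} extended the CDT to all finite signed measures on $\RE=[-\infty,\infty]$. Their main result \cite[Theorem 2.7]{scdt} identifies the range of this Signed Cumulative Distribution Transform (SCDT), shows that the transform is one-to-one, and gives its inverse. Our purpose is to simplify the proof of that result.

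\subsection{Related work}
The substance of the theorem is the classical fact that an atomless probability measure $\mu$ on the line is carried to any probability measure $\nu$ by an essentially unique non-decreasing map. (For higher dimensions see \cite{mccann}.) The standard proof is the one in \cite[Section 2.1]{santambrogio}, to which recent work on the CDT still refers \cite[Theorem 2.1]{antil}. It has three steps:
\begin{enumerate}
\item the distribution function of $\mu$ carries $\mu$ to Lebesgue measure on $[0,1]$;
\item the quantile function of $\nu$ carries that measure to $\nu$;
\item any competing non-decreasing map satisfies a pointwise inequality with the composition of these two functions, and the set where the inequality is strict is negligible.
\end{enumerate}
In \cite{santambrogio} the exceptional set in (3) is traced to the countably many intervals on which the distribution function of $\nu$ is constant, and is then removed by a second use of (1). The proof in \cite[Lemmas 5.1--5.3]{scdt}, which also draws on \cite{ambrosio}, has the same three steps. For (3) it passes to a right-continuous version of the map, removes endpoints of gaps in the support of $\mu$, and compares integrals. It relies on parts of five auxiliary propositions about generalized inverses.

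The ingredients used below are also known. The rule for inverting an inequality in \eqref{level} is standard for generalized inverses \cite{embrechts}, \cite[Lemma 1]{wacker}, and the intermediate value argument that precedes it is the usual one for step (1). Comparing functions through nested level sets is a familiar device in rearrangement theory \cite[Chapter 3]{liebloss}, and it lies behind the formula for the $1$-Wasserstein distance on the line \cite{vallender}. Nested sets of prescribed mass are used to construct transport maps in \cite{chiappori}. Level sets are compared with initial segments at rational cuts in \cite{covington}, in a uniqueness argument for monotone maps onto the uniform law.

\subsection{Contributions}
The contribution is an arrangement of these ingredients in which existence and uniqueness are the two directions of one argument. We compute the strict sublevel sets of the transform exactly, which replaces steps (1) and (2) and avoids the passage through Lebesgue measure. We then compare sublevel sets instead of values, so the pointwise inequality of step (3) and the analysis of its exceptional set are not needed. Flat parts, jumps, gaps in the support and mass of the target at $\pm\infty$ require no separate treatment. There is no integration, and only the definition of the generalized inverse is used.

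Avoiding integration has a further benefit. The proof of \cite[Lemma 5.3]{scdt} subtracts $\int y\,d\nu(y)$ from itself, which as written requires a finite first moment. That step can be repaired by composing with $\arctan$, but here the issue does not arise.

\section{Cumulative Distribution Transforms for Measures}\label{sec:transforms}

This section recalls the transforms of \cite{scdt} and states the results for probability, positive and signed measures in turn. The proofs are in Section \ref{sec:proofs}.

All measures are finite Borel measures on $\RE$. We write $\mathcal P(\RE)$, $\BM(\RE)$ and $\SM(\RE)$ for the probability, positive and signed ones, and $\|\nu\|=\nu(\RE)$ for the mass of a positive measure. The cumulative distribution function, the generalized inverse and the push-forward are defined by
\[
F_\nu(x)=\nu([-\infty,x]),\qquad
F^\dagger(u)=\inf\{y\in\RE: F(y)>u\},\qquad
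f_\#\nu(E)=\nu(f^{-1}(E)),
\]
with $\inf\emptyset=\infty$. A positive measure is \emph{atomless} if every point of $\RE$ has measure zero.

For a positive measure $\mu_0$, let $\ND$ be the set of functions $\RE\to\RE$ that are non-decreasing $\mu_0$-a.e., two functions being identified if they agree $\mu_0$-a.e. If $f$ is non-decreasing on a set $E$ of full measure, it agrees on $E$ with $x\mapsto\sup\{f(z):z\in E,\ z\le x\}$, where $\sup\emptyset=-\infty$. We therefore always use representatives that are non-decreasing on all of $\RE$. Such functions are Borel measurable.

\subsection{Transform for probability measures}
The CDT of $\nu\in\mathcal P(\RE)$ with respect to a reference $\mu\in\mathcal P(\RE)$ is $\widehat\nu=F_\nu^\dagger\circ F_\mu$, that is,
\begin{equation}\label{cdt}
\widehat\nu(x)=\inf\{y\in\RE:F_\nu(y)>F_\mu(x)\}.
\end{equation}
The set on the right shrinks as $x$ increases, so $\widehat\nu$ is non-decreasing.

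\begin{theorem}\label{thm:prob}
Let $\mu,\nu\in\mathcal P(\RE)$, with $\mu$ atomless. For every non-decreasing $f:\RE\to\RE$,
\begin{equation}\label{equiv}
f_\#\mu=\nu\quad\Longleftrightarrow\quad f=\widehat\nu\quad\mu\text{-a.e.}
\end{equation}
Thus $\nu\mapsto\widehat\nu$ is a bijection from $\mathcal P(\RE)$ onto $\mathcal N_\mu$, with inverse $f\mapsto f_\#\mu$.
\end{theorem}

\subsection{Transform for positive finite measures}
Now let the reference be any non-zero $\mu_0\in\BM(\RE)$, and put $\mu=\mu_0/\|\mu_0\|$. For non-zero $\nu\in\BM(\RE)$ define
\[
\TT(\nu)=(\nu^\star,\|\nu\|),\qquad
\nu^\star(x)=F_\nu^\dagger\big(\|\nu\|\,F_\mu(x)\big),
\]
and set $\TT(0)=(0,0)$. Dividing the inequality in the definition of $F_\nu^\dagger$ by $\|\nu\|$ shows that $\nu^\star$ is the CDT of $\nu/\|\nu\|$ with respect to $\mu$. Hence $\TT$ takes values in
\[
\TS=\big(\ND\times(0,\infty)\big)\cup\{(0,0)\}.
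\]

\begin{theorem}\label{thm:pos}
If $\mu_0\in\BM(\RE)$ is non-zero and atomless, then $\TT:\BM(\RE)\to\TS$ is a bijection, with inverse $(f,r)\mapsto r\,f_\#\mu$.
\end{theorem}

\subsection{Transform for signed measures}
The SCDT of a signed measure with Jordan decomposition $\nu=\nu^+-\nu^-$ is
\[
\TT(\nu)=\big(\TT(\nu^+),\TT(\nu^-)\big).
\]
With $\perp$ denoting mutual singularity, the transform space is
\[
\IS=\{(f,r,g,s)\in\TS^2:\ f_\#\mu_0\perp g_\#\mu_0\ \text{ if } r>0\text{ and }s>0\}.
\]
The following is the main theorem of \cite{scdt}.

\begin{theorem}\label{thm:main}
If $\mu_0\in\BM(\RE)$ is non-zero and atomless, then $\TT$ is a bijection from $\SM(\RE)$ onto $\IS$, with inverse
\begin{equation}\label{inverse}
(f,r,g,s)\longmapsto r\,f_\#\Big(\frac{\mu_0}{\|\mu_0\|}\Big)-s\,g_\#\Big(\frac{\mu_0}{\|\mu_0\|}\Big).
\end{equation}
\end{theorem}

\begin{remark}
Formula \eqref{inverse} includes the cases $r=0$ and $s=0$. In \cite[Theorem 2.7]{scdt} the inverse of $(f,r,0,0)$ is printed without the factor $r$. This is a misprint, as comparison with \cite[Theorem 2.5]{scdt} shows.
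\end{remark}

A measure on a Borel subset of $\RE$ is regarded as a measure on $\RE$ by extending it by zero. For a Borel set $\Omega$, let $\IS(\Omega)$ consist of those $(f,r,g,s)\in\IS$ for which $f(x)\in\Omega$ $\mu_0$-a.e.\ if $r>0$, and $g(x)\in\Omega$ $\mu_0$-a.e.\ if $s>0$.

\begin{corollary}\label{cor:sub}
Let $\Omega_0,\Omega\subseteq\RE$ be Borel sets and let $\mu_0\in\BM(\Omega_0)$ be non-zero and atomless. Then $\TT$ maps $\SM(\Omega)$ bijectively onto $\IS(\Omega)$.
\end{corollary}

\section{Properties}\label{sec:properties}

The two facts in this section are not needed for the theorems above. The first is \cite[Proposition 3.1]{scdt}, the other result for which that paper uses its propositions on generalized inverses. It too follows from \eqref{equiv}. The choices $h(x)=x-a$ and $h(x)=x/a$ (with $a>0$ in the latter) give the translation and dilation rules.

\begin{proposition}[Composition property]\label{prop:comp}
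Let $\mu_0\in\BM(\RE)$ be non-zero and atomless, and let $h:\RE\to\RE$ be an increasing bijection. If $\nu,\eta\in\SM(\RE)$ satisfy $F_\eta=F_\nu\circ h$, then $\|\eta^\pm\|=\|\nu^\pm\|$, and
\[
(\eta^\pm)^\star=h^{-1}\circ(\nu^\pm)^\star\quad\mu_0\text{-a.e.}\qquad\text{whenever }\nu^\pm\ne0 .
\]
\end{proposition}

The second shows that the hypothesis on the reference cannot be dropped. Reconstruction from discrete references is studied in \cite{antil}.

\begin{proposition}[References with atoms]\label{prop:atom}
If $\mu_0$ gives positive mass to a point, then $\TT$ is not injective, even on $\mathcal P(\RE)$.
\end{proposition}

\section{Summary and Conclusions}

A non-decreasing function is determined almost everywhere by the masses of its sublevel sets. The CDT of $\nu$ is the one whose sublevel set below $q$ has mass $\nu([-\infty,q))$. These two observations prove Theorem \ref{thm:prob}. Recording the total mass and splitting a signed measure into its Jordan parts are both reversible operations, so the inversion theorem for the SCDT follows in the full generality of \cite{scdt}.

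\section{Proofs of results}\label{sec:proofs}

Besides the intermediate value theorem and the continuity of a measure along monotone sequences of sets, we use two textbook facts.
\begin{itemize}
\item[(U)] Two finite positive measures of equal mass coincide if they agree on a family of sets that is closed under finite intersections and generates the $\sigma$-algebra \cite[Theorem 3.3]{billingsley}. On $\RE$, the intervals $[-\infty,q)$ with $q\in\Q$ form such a family.
\item[(J)] Every finite signed measure is, in exactly one way, the difference of two mutually singular finite positive measures \cite[Theorem 3.4]{folland}. This fact is already needed to define the SCDT.
\end{itemize}

\subsection{Proofs for Section \ref{sec:transforms}}

\begin{proof}[Proof of Theorem \ref{thm:prob}]
Fix $q\in\Q$. Since $\mu$ is atomless, $F_\mu$ is continuous on $\RE$ and runs from $0$ to $1$. So there is a least $a\in\RE$ with $F_\mu(a)=\nu([-\infty,q))$. By \eqref{cdt}, and because $\sup_{y<q}F_\nu(y)=\nu([-\infty,q))$,
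\begin{equation}\label{level}
\begin{aligned}
\widehat\nu(x)<q
&\iff F_\mu(x)<F_\nu(y)\ \text{ for some }y<q\\
&\iff F_\mu(x)<\nu([-\infty,q))
\iff x<a .
\end{aligned}
\end{equation}
Hence
\begin{equation}\label{mass}
\mu(\{\widehat\nu<q\})=\mu([-\infty,a))=F_\mu(a)=\nu([-\infty,q)).
\end{equation}
For any non-decreasing $f$, writing $\triangle$ for symmetric difference, we now have
\begin{align*}
f_\#\mu=\nu
&\iff \mu(\{f<q\})=\mu(\{\widehat\nu<q\})\quad\text{for all }q\in\Q\\
&\iff \mu\big(\{f<q\}\,\triangle\,\{\widehat\nu<q\}\big)=0\quad\text{for all }q\in\Q\\
&\iff f=\widehat\nu\quad\mu\text{-a.e.}
\end{align*}
The first equivalence follows from \eqref{mass} and (U). The second holds because both sets are initial intervals of $\RE$, so one contains the other. The third holds because a rational lies between any two distinct points of $\RE$, so $\{f\neq\widehat\nu\}$ is the union of these countably many symmetric differences.

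This proves \eqref{equiv}. Taking $f=\widehat\nu$ gives $\widehat\nu_\#\mu=\nu$, and taking $\nu=f_\#\mu$ gives $\widehat{f_\#\mu}=f$ $\mu$-a.e. The two maps are therefore mutually inverse.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
The map $\nu\mapsto(\nu/\|\nu\|,\|\nu\|)$ is a bijection from $\BM(\RE)\setminus\{0\}$ onto $\mathcal P(\RE)\times(0,\infty)$, with inverse $(\rho,r)\mapsto r\rho$. Apply Theorem \ref{thm:prob} in the first coordinate, noting that $\mathcal N_\mu=\ND$. The remaining elements, $0$ and $(0,0)$, correspond by definition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By (J), $\nu\mapsto(\nu^+,\nu^-)$ is a bijection from $\SM(\RE)$ onto the mutually singular pairs in $\BM(\RE)^2$, and its inverse is subtraction. By Theorem \ref{thm:pos}, transforming each entry is a bijection from $\BM(\RE)^2$ onto $\TS^2$, with inverse
\[
(f,r,g,s)\mapsto(r\,f_\#\mu,\ s\,g_\#\mu).
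\]
This pair is mutually singular exactly when $r=0$, $s=0$ or $f_\#\mu_0\perp g_\#\mu_0$, that is, exactly when $(f,r,g,s)\in\IS$. Composing the two maps gives the stated bijection and formula \eqref{inverse}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sub}]
If $\TT(\nu)=(f,r,g,s)$, then by Theorem \ref{thm:pos}
\[
(\nu^++\nu^-)(\RE\setminus\Omega)=r\,\mu(\{f\notin\Omega\})+s\,\mu(\{g\notin\Omega\}).
\]
The left side vanishes exactly when $\nu\in\SM(\Omega)$, and the right side exactly when $(f,r,g,s)\in\IS(\Omega)$. So the bijection of Theorem \ref{thm:main} restricts as claimed.
\end{proof}

\subsection{Proofs for Section \ref{sec:properties}}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
Put $\rho_\pm=(h^{-1})_\#\nu^\pm$, so that $F_{\rho_\pm}=F_{\nu^\pm}\circ h$. By hypothesis, $\eta^++\rho_-$ and $\eta^-+\rho_+$ agree on $[-\infty,x]$ for all $x\in\RE$, so they are equal by (U). Thus $\eta=\rho_+-\rho_-$. Since $h$ and $h^{-1}$ are Borel measurable, $\rho_+\perp\rho_-$, and (J) gives $\eta^\pm=\rho_\pm$. In particular the masses agree. If $\nu^\pm\neq0$, the non-decreasing function $h^{-1}\circ(\nu^\pm)^\star$ pushes $\mu$ to $\eta^\pm/\|\eta^\pm\|$. By \eqref{equiv} it equals $(\eta^\pm)^\star$ almost everywhere.
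\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:atom}]
Suppose $\mu(\{a\})>0$. For $\mu([-\infty,a))<p<F_\mu(a)$, let $\nu_p=p\,\delta_0+(1-p)\,\delta_1$. Then $\nu_p^\star(x)$ equals $0$ if $F_\mu(x)<p$, equals $\infty$ if $F_\mu(x)=1$, and equals $1$ otherwise. Since $F_\mu(x)<p$ exactly when $x<a$, all these measures have the same transform.
\end{proof}

\end{document}
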